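# Noise Stability Determines the Delay of Quickest Search for a Few Nodes of a Local Structure

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $n$ nodes with identical marginal distributions is considered. An unknown set of $m$ nodes generates dependent data according to a known kernel with short-range dependence. Time slots are independent, and in each slot any set of nodes can be read at unit cost per node. The goal is to identify $p$ of the dependent nodes. We assume that $m=o(n)$, that $m/p$ exceeds every power of $\log n$, and that the error level is at least polynomially small and bounded away from one. Under a regularity condition on the kernel, the minimum average number of measurements is shown to be $n(p/m)^{1/r}(\log n)^{\gamma/r+o(1)}$. Here $r$ is the size of the smallest dependent set, and $\gamma<r$ is a small-set expansion exponent of the kernel. Non-adaptive sampling needs order $n(p/m)^{1/r}\log n$ measurements. For a class of Gaussian lattice kernels with strongest correlation $\rho$, including Gauss–Markov chains, the logarithm has exponent $1/(1+\rho)$. For this class we find the exact leading constant of the delay when $p\to\infty$, and the limiting optimal success probability under a deadline when $p$ is fixed.**

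***Index Terms*—Adaptive sensing, correlation, de Finetti theorem, local structure, noise stability, quickest search.**

## I. Introduction

A fault or an intrusion in a large network may leave every individual data stream looking normal and change only the dependence among a few streams. Heydari and Tajer [1] formalized the search for such a local structure. Among $n$ nodes, $m$ are correlated according to a known kernel, and $p$ of these must be identified with error probability at most $\alpha$ and with the fewest measurements on average.

When anomalous nodes have a different marginal distribution, they can be examined one by one, and finding one takes order $n/m$ measurements [2], [3]. When only the dependence changes, a single node carries no evidence. This paper determines how the delay then scales with the network. Earlier studies fall into two groups.

In the first group, the asymptotic parameter is the error level. Following Chernoff [4], the studies [1] and [5] obtain delays proportional to $|\log\alpha|$, and [6] does so for dependent streams that are all observed. These results measure the cost of confirming a candidate. The cost of finding a candidate is a lower-order term there, but it dominates in a large network unless $\alpha$ is extremely small.

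In the second group, the network grows. Detection of an equicorrelated set is studied in [7] for full observations and in [8] for adaptive sensing, and [9] gives adaptive algorithms for finding the most correlated streams. The adaptive lower bound in [8] compares one placement at a time with the null distribution, so it does not capture the logarithmic cost of having many candidate partners for each node.

We study the problem of [1] in the measurement model of [8]. For short-range kernels and $p$ much smaller than $m$, as specified in Section II, the optimal delay is

$$n\,(p/m)^{1/r}\,(\log n)^{\gamma/r+o(1)} .$$

For example, finding one node of a hidden Gauss–Markov chain with correlation $\rho\in(0,1)$ takes

$$\Theta\!\left(\frac{n}{\sqrt m}\,(\log n)^{\frac1{1+\rho}}(\log\log n)^{\frac{\rho}{2+2\rho}}\right)$$

measurements, whereas non-adaptive sampling takes $\Theta(n\log n/\sqrt m)$.

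The fractional power has a simple origin. A random pool of $N$ nodes contains about $m(N/n)^2$ adjacent pairs, and recognizing them costs order $\log n$ readings per node. Suppose that we read the pool once and keep only the top $1/\log n$ fraction of the values. A node of the structure is no more likely to survive than any other node. However, a correlated pair survives with probability about $(\log n)^{-2/(1+\rho)}$ instead of $(\log n)^{-2}$. Adaptivity therefore helps before any node has become suspicious.

This screening idea comes from bucketing and locality-sensitive filtering in nearest-neighbor search [10], [11]. There it saves computation, and hypercontractivity gives lower bounds for hash families [12]. Our main task is to prove that no strategy can save more measurements, even though its decision about one node may depend on the data of all the others.

For this we use the conditioning, or pinning, argument of [13]–[15], which [16] applies to compare adaptive and oblivious adversaries. We develop a causal version. It replaces an arbitrary strategy by independent single-node policies and remains accurate for likelihood ratios as large as $N^{1-\eta}$. This accuracy yields the exact Gaussian constant.

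## II. Problem Formulation

### A. Data Collection Model

Node $i\in\{1,\dots,n\}$ generates a value $X^i_t$ in a standard Borel space $\mathcal X$ in each slot $t$. The vectors $(X_t^i)_i$ are i.i.d. over $t$. In slot $t$, a strategy $\Phi$ selects a nonempty set $\psi(t)$ of nodes, using past readings and private randomness, and reads their current values. It eventually stops and returns a set $\delta$ of $p$ nodes. Its delay is the total number of measurements, $\tau\triangleq\sum_t|\psi(t)|$.

The model in [1] reads one node at a time and permits dependence across time. Here the slots are independent, so dependence is visible only among nodes read in the same slot.

### B. Data Model

The structure has *sites* $1,\dots,m$, which an unknown injection $\sigma$ places on the nodes. Let $\mathcal M$ be the image of $\sigma$. In each slot, the sites have a known joint law, called the kernel. All other nodes are independent of the sites and of each other. Every node has marginal law $\mu$.

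We make three assumptions, in which $r\ge2$ and $C$ do not depend on $n$.

- **(A1)** Any $r-1$ sites are independent.
- **(A2)** There is a graph $\mathcal G$ on the sites with maximum degree $\Delta\le(\log n)^C$ such that the following holds. For every set $S$ of sites, the law of $S$ is within total variation distance $n^{-2}$ of the product of its marginals on the components of $\mathcal G[S]$.
- **(A3)** Let $\mathcal E$ be the family of connected $r$-sets of $\mathcal G$, each listed in a fixed order. The law $\nu_e$ of $e\in\mathcal E$ has a density $\ell_e$ with respect to $\mu^r$. The numbers $\kappa_e\triangleq\log\int\ell_e^2\,d\mu^r$ satisfy $\kappa_e\le C$ and $\sum_e\kappa_e\le Cm$. A fixed law $\nu\ne\mu^r$ is shared by $M\ge m/C$ of these sets, called *principal*, and $\gamma(\nu_e)\ge\gamma(\nu)$ for all $e$.

The exponent in (A3) is defined as follows. Let $Y^1,\dots,Y^r\in\mathcal X^d$ be the coordinate sequences of $d$ independent draws from $\nu$. Set

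$$\Gamma_\nu(z)\triangleq\sup\Big\{\mathbb E\prod_{a=1}^r f(Y^a)\;:\;d\ge1,\ f:\mathcal X^d\to[0,1],\ \mathbb Ef(Y^1)\le z\Big\},$$

$$\gamma(\nu)\triangleq\inf_{0<z<1}\frac{\log\Gamma_\nu(z)}{\log z}. \tag{1}$$

Thus $\Gamma_\nu$ is the maximal noise stability, and $\gamma(\nu)$ is the small-set expansion exponent, a quantity familiar from hypercontractivity [17], [18]. Since $z^r\le\Gamma_\nu(z)\le z$, we have $1\le\gamma(\nu)\le r$.

We write $\gamma\triangleq\gamma(\nu)$, $\ell\triangleq d\nu/d\mu^r$ and $I_1\triangleq D(\nu\|\mu^r)$. Assumption (A3) implies $M=\Theta(m)$ and $0<I_1<\infty$.

### C. Problem Formulation

The figures of merit are the average delay $\mathsf{AD}(\Phi)\triangleq\max_\sigma\mathbb E\tau$ and the decision error $\mathsf{DE}(\Phi)\triangleq\max_\sigma\mathbb P(\delta\not\subseteq\mathcal M)$. We seek

$$\mathsf{AD}^*\triangleq\inf\{\mathsf{AD}(\Phi):\mathsf{DE}(\Phi)\le\alpha\}$$

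as $n\to\infty$ in the regime

$$m=o(n),\qquad \frac{\log(m/p)}{\log\log n}\to\infty,\qquad n^{-C}\le\alpha\le1-\frac1C . \tag{2}$$

The basic scale is

$$N_0\triangleq n\,(p/m)^{1/r}\ \ge\sqrt n,$$

the size of a random pool that contains order $p$ principal sets.

### D. Some Examples

*1) Finite-range fields:* Consider any stationary, finite-alphabet, finite-range dependent lattice field that is not i.i.d., restricted to a cube. Let $r$ be the size of its smallest dependent set, and join sites that lie within the dependence range. Connected $r$-sets have finitely many shapes. Taking $\nu$ to be a dependent law with the smallest exponent among them gives (A1)–(A3).

*2) Parity checks:* Let the sites form independent triples of uniform bits, each with even parity. Then $r=3$. Pairwise independence gives $\Gamma_\nu(z)\le z^2$, and the indicator of a zero bit attains equality at $z=1/2$. Hence $\gamma=2$.

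*3) Gaussian kernels:* These are treated in Section V. They have $r=2$ and $\gamma=2/(1+\rho)$.

## III. Quickest Search Algorithm

### A. Definitions

A *tuple* is an ordered list of $r$ distinct nodes. Its likelihood ratio over a set of slots is the product of $\ell$ over its readings in those slots. The algorithm uses a pool size $N$, a filter $f:\mathcal X^d\to[0,1]$, a number $k$ of screening rounds, and a small $\epsilon>0$. Set

$$T_1\triangleq\Big\lceil\frac{(r-1+2\epsilon)\log N}{I_1}\Big\rceil,\qquad T_2\triangleq\Big\lceil\frac{2\log(n^{r+1}/\alpha)}{I_1}\Big\rceil .$$

### B. Dynamic Node Selection

The search consists of independent attempts. Each attempt draws a random pool and screens it until a fraction of order $1/\log n$ remains. The filter is chosen so that dependent nodes tend to survive together. The survivors are then read for $T_1$ slots, which is long enough to discard almost all of them.

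### C. Stopping Time and Decision Rule

The remaining candidates are tested on fresh data. The search stops when one attempt confirms at least $p$ nodes.

**Algorithm 1: Search with noise-stable screening.**

1. Draw $N$ nodes uniformly at random, and call them survivors.
2. Repeat $k$ times: read the survivors for $d$ slots, and keep each one with probability given by $f$ applied to its own $d$ readings.
3. Read the survivors for $T_1$ slots. Shortlist each tuple of survivors whose likelihood ratio over these slots is at least $N^{r-1+\epsilon}$.
4. Read the nodes of the shortlisted tuples for $T_2$ slots. Accept each shortlisted tuple whose likelihood ratio over these slots is at least $n^{r+1}/\alpha$.
5. If the accepted tuples cover at least $p$ nodes, return $p$ of them. Otherwise discard all data and go to step 1.

## IV. Performance Analysis

We begin with a lower bound for all adaptive strategies.

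**Theorem 1.** *Under (A1)–(A3) and (2), there is a constant $c>0$ such that, for all large $n$,*
$$\mathsf{AD}^*\ge c\,N_0(\log n)^{\gamma/r}.$$

*Proof:* See Appendix C. ■

The next theorem controls the error of Algorithm 1.

**Theorem 2.** *Under (A1)–(A3), if an attempt of Algorithm 1 stops the search with probability $q>0$, then $\mathsf{DE}\le\alpha/(nq)$.*

*Proof:* See Appendix D. ■

With a suitable filter, the algorithm attains the exponent in Theorem 1.

**Theorem 3.** *Assume (A1)–(A3) and (2). For every $\epsilon\in(0,1)$, the parameters of Algorithm 1 can be chosen so that $\mathsf{DE}\le\alpha$ for large $n$ and $\mathsf{AD}=O\big(N_0(\log n)^{(\gamma+\epsilon)/r}\big)$. Consequently,*
$$\mathsf{AD}^*=n\,(p/m)^{1/r}\,(\log n)^{\gamma/r+o(1)} .$$

*Proof:* See Appendix D. ■

In regime (2), $p|\log\alpha|=o(N_0)$. The confirmation cost that governs the limit $\alpha\to0$ in [1] is therefore negligible here.

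## V. Exact Delay for Gaussian Kernels

We now consider the following class, with $0\le\rho'<\rho<1$ fixed.

- **(G)** The sites are distinct points of an integer lattice of fixed dimension. The kernel is $N(0,\Sigma)$ with unit diagonal, smallest eigenvalue at least $1/C$, and $|\Sigma_{ab}|\le Ce^{-|a-b|/C}$. Exactly $M\ge m/C$ pairs have $\Sigma_{ab}=\rho$, and all other pairs have $|\Sigma_{ab}|\le\rho'$.

The Gauss–Markov chain $\Sigma_{ab}=\rho^{|a-b|}$ is an example, with $M=m-1$. Define

$$T_0\triangleq\frac{\log(n^2p/m)}{-\log(1-\rho^2)},\qquad 
B_0\triangleq\frac{n}{\sqrt M}\,(1-\rho^2)^{1/4}\;T_0^{\frac1{1+\rho}}\Big(\frac{4\pi\log T_0}{\rho^2}\Big)^{\frac{\rho}{2+2\rho}} .$$

The best success probability under a deadline of $B$ measurements is

$$\mathsf P^*(B)\triangleq\sup_\Phi\min_\sigma\mathbb P(\tau\le B,\ \delta\subseteq\mathcal M).$$

**Theorem 4.** *Assume (G) and (2).*

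*(i) If $p\to\infty$, then*
$$\mathsf{AD}^*=(1+o(1))\,(1-\alpha)\sqrt{p/2}\;B_0 .$$

*(ii) If $p$ is fixed, then $\mathsf{AD}^*=\Theta(B_0)$, and for every $b>0$,*
$$\mathsf P^*(bB_0)\to\mathbb P\big(\mathrm{Poisson}(b^2)\ge\lceil p/2\rceil\big).$$

*Proof:* See Appendix E. ■

In particular, the best probability of finding one node with $bB_0$ measurements tends to $1-e^{-b^2}$. The strategies that approach these limits read the pool once and keep a fraction $1/(\rho T_0)$ with the largest values. They spend a share $\rho/(1+\rho)$ of the budget on that single slot.

## VI. Gain of Adaptivity

Call a strategy *non-adaptive* if the sequence $\psi(1),\psi(2),\dots$ is chosen independently of the data. Its stopping time may still depend on the data. Let $\mathsf{AD}^*_{\rm na}$ be the optimal delay among such strategies.

**Theorem 5.** *Under (A1)–(A3) and (2), $\mathsf{AD}^*_{\rm na}=\Theta(N_0\log n)$ and $\gamma<r$. Hence*
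$$\mathsf{AD}^*_{\rm na}/\mathsf{AD}^*=(\log n)^{1-\gamma/r+o(1)}\to\infty .$$

*Proof:* See Appendix F. ■

## VII. Conclusion

For short-range kernels in regime (2), the order of dependence determines the polynomial part of the search delay, and noise stability determines the logarithmic part. For the Gaussian class (G), a single thresholding slot followed by likelihood ratio tests is first-order optimal when $p\to\infty$.

The analysis does not cover $p$ within a polylogarithmic factor of $m$, or dependence across time. For fixed $p$, it determines the optimal success probability under a deadline but not the constant in the average delay.

## Appendix A: Decoupling an Adaptive Strategy

This appendix concerns $N$ nodes and a strategy that runs for $B$ slots, some possibly empty, and never makes more than $B$ measurements. Its private randomness is arbitrary. Here $\nu=\ell\cdot\mu^r$ is any law whose $(r-1)$-dimensional marginals equal $\mu^{r-1}$. Under $\mathbb P_0$, all values are independent with law $\mu$. The number of tuples is $(N)_r=N(N-1)\cdots(N-r+1)$.

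Fix an integer $T\ge1$ and a number $\Lambda\ge1$. A tuple $v$ is *tracked* if its nodes are read together in at least $T$ slots. Its *closing time* is the $T$-th such slot, or $B+1$ if it is not tracked. Let $L_v$ be the product of $\ell$ over the joint readings of $v$ up to its closing time, and set

$$W_v\triangleq L_v\mathbb 1\{L_v\le\Lambda\},\qquad \bar W\triangleq\frac1{(N)_r}\sum_vW_v,\qquad \Xi\triangleq\frac1{(N)_r}\sum_{v\text{ tracked}}W_v .$$

An incomplete reading of $v$ has the same law under $\nu$ and $\mu^r$. Therefore $L_v$ is the likelihood ratio, at the closing time of $v$, of the hypothesis that $v$ has law $\nu$ against $\mathbb P_0$.

For i.i.d. $Y_s\sim\nu$, let $\beta\triangleq\mathbb P(\max_{t\le T}\prod_{s\le t}\ell(Y_s)>\Lambda)$. When $v$ has law $\nu$, the event $L_v>\Lambda$ has probability at most $\beta$. Thus $1-\beta\le\mathbb E_0W_v\le1$.

We assume, for fixed $\eta\in(0,1)$ and $C\ge1$, that

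$$B\le CN,\qquad T\le(\log N)^C,\qquad\Lambda\le N^{1-\eta},\qquad\beta\le N^{-\eta}. \tag{3}$$

A quantity is *negligible* if it is $O(N^{-c})$, where $c>0$ and the implied constant depend only on $r,\eta,C$. Define

$$G_\nu(T)\triangleq\sup_{0\le z\le1}\frac{\Gamma_\nu(z)}{(1+(T-1)z)^r},\qquad g\triangleq(B/N)^r\,G_\nu(T).$$

Taking $z=1$ gives $G_\nu(T)\ge T^{-r}$. Since $z/(1+(T-1)z)\le1/T$, we also have

$$G_\nu(T)\le T^{-\gamma(\nu)}. \tag{4}$$

We need one second-moment bound. If $v$ and $v'$ share at most one node, then $\mathbb E_0L_vL_{v'}=1$. Indeed, in each slot their two factors are independent with mean one, given the past and the value at any shared node. For all other pairs, $\mathbb E_0W_vW_{v'}\le\Lambda$. Hence

$$\mathbb E_0R^2\le1+O(\Lambda/N) \tag{5}$$

whenever $R$ averages $W_v$ over the tuples in a fixed set of at least $N/2$ nodes, possibly with one prescribed node in one prescribed position. In particular, $\mathbb E_0(\bar W-1)^+$ is negligible.

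**Lemma 1.** *$\mathbb E_0(\Xi-g)^+$ is negligible.*

*Proof:* Let the strategy first relabel the nodes by a private uniform permutation. This preserves the law of $\Xi$ and makes the nodes exchangeable.

For node $i$, let $X^i$ be its full sequence of $B$ values, let $\pi^i\in\{0,1\}^B$ indicate when it is read, and let the *transcript* $Z_i$ consist of $\pi^i$ and the values read. Each node is read at most $B/N$ times on average. Subadditivity and concavity of entropy give

$$H(\pi^i)\le (B/N)\log(eN)\le h\triangleq C\log(eN).$$

Let $V\triangleq\mathbb 1\{\Xi>g\}$, which is a symmetric function of the transcripts, and let $K\triangleq\lceil N^{1-\eta/2}\rceil$.

*Step 1: Conditional independence.* Let $S$ be a set of $k\le N/2$ nodes. Since the sequences $X^i$ are independent,

$$\sum_{i\notin S}I(X^i;V,Z_S)\le\sum_{i\notin S}I(X^i;V,\pi^S\mid X^S)\le H(V,\pi^S)\le(k+1)h .$$

For $i\notin S$, the nondecreasing sequence $a_k\triangleq I(Z_i;Z_S\mid V)$ therefore satisfies $a_k\le h+(k+1)h/(N-k)\le3h$.

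Take $S$ disjoint from $\{1,\dots,r\}$, put $\Omega\triangleq(V,Z_S)$, and let $P_\Omega$ be the conditional law of $Z_1$. The chain rule and exchangeability give

$$D_1\triangleq\mathbb E\,D\big(P_{Z_1\dots Z_r\mid\Omega}\,\big\|\,P_\Omega^{\,r}\big)=\sum_{b=1}^{r-1}(a_{k+b}-a_k)\le r(a_{k+r}-a_k).$$

The right side, summed over $0\le k<K$, is at most $3r^2h$. We may thus fix $k<K$ such that

$$D_1\le3r^2h/K. \tag{6}$$

*Step 2: Causality.* Conditioning on $\Omega$ may bias the values that a node produces. To remove this bias, define a transcript law $Q_\Omega$ as follows. In slot $t$, the node is read with probability $\mathbb P_0(\pi^1_t=1\mid\Omega,Z_1^{<t})$, and a reading is a fresh draw from $\mu$. For fixed $\Omega$, this is a valid policy for a single node.

Let $\mathcal H_t$ be generated by the private randomness, $X^S$, and all values before slot $t$. It determines $Z_1^{<t}$ and $\pi_t^1$. The laws $P_\Omega$ and $Q_\Omega$ have the same decision kernels, so the chain rule gives

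$$\mathbb E\,D(P_\Omega\|Q_\Omega)\le\sum_tI(X_t^1;\Omega,\mathcal H_t).$$

The same bound holds with any $i\notin S$ in place of node 1. The values $X^i_t$, $i\notin S$, are independent of each other and of $\mathcal H_t$. Hence

$$\sum_{i\notin S}I(X^i_t;\Omega,\mathcal H_t)\le I(X_t^{S^c};V,\pi^S\mid\mathcal H_t)=H(V,\pi^S\mid\mathcal H_t)-H(V,\pi^S\mid\mathcal H_{t+1}).$$

Summing over $t$ gives $\mathbb E\,D(P_\Omega\|Q_\Omega)\le Kh/(N-K)$. Let $\theta_\Omega$ be the total variation distance between $P_\Omega$ and $Q_\Omega$. By Pinsker's inequality, $\mathbb E\theta_\Omega$ is negligible.

*Step 3: Independent policies.* Let $v=(1,\dots,r)$ and $w(Z_1,\dots,Z_r)\triangleq W_v\mathbb 1\{v\text{ tracked}\}$. Under $Q_\Omega$, let $x$ be the probability that the node is ever read, and let $xz$ be the probability that it is read at least $T$ times.

Whether the node is ever read does not depend on its values. Given its full sequence of values, the probability of at least $T$ readings is therefore $xf$, for a $[0,1]$-valued function $f$ with mean $z$.

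By a change of measure, $\int w\,dQ_\Omega^{\,r}$ is at most the probability that $r$ copies of this policy, run on data with joint law $\nu$, all make at least $T$ readings. Thus

$$\int w\,dQ_\Omega^{\,r}\le x^r\Gamma_\nu(z)\le G_\nu(T)\big(x+(T-1)xz\big)^r .$$

The function $\mathbb 1\{\text{ever read}\}+(T-1)\mathbb 1\{\text{read at least }T\text{ times}\}$ takes values in $[0,T]$ and is at most the number of readings. By conditional exchangeability, its $P_\Omega$-mean is at most $B/(N-K)$. Its $Q_\Omega$-mean, $x+(T-1)xz$, is then at most $B/(N-K)+T\theta_\Omega$. Since $T$ is polylogarithmic,

$$\mathbb E\Big[V\int w\,dQ_\Omega^{\,r}\Big]\le g\,\mathbb P_0(V=1)+\text{negligible}. \tag{7}$$

*Step 4: Return to the original strategy.* Let $\phi\triangleq\min\{1,dQ_\Omega/dP_\Omega\}$, so that $\phi P_\Omega\le Q_\Omega$ and $\int(1-\phi)\,dP_\Omega=\theta_\Omega$. Put

$$u\triangleq Vw\prod_{a=1}^r\phi(Z_a)\in[0,\Lambda].$$

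Let $\mathbb E'$ denote expectation when $Z_1,\dots,Z_r$ are conditionally i.i.d. with law $P_\Omega$. Then $\mathbb E'u$ is at most the left side of (7), which is itself at most one. The squared Hellinger distance is at most the divergence, so the triangle inequality in $L^2$ gives

$$\sqrt{\mathbb E_0u}\le\sqrt{\mathbb E'u}+\sqrt{\Lambda D_1}.$$

The last term is negligible by (3) and (6).

It remains to remove the weights. We have $Vw-u\le\sum_aW_v(1-\phi(Z_a))$. By conditional exchangeability, the mean of the $a$-th term is unchanged when $W_v$ is replaced by its average over the tuples outside $S$ with node $a$ in position $a$. By (5) and the Cauchy–Schwarz inequality, this mean is $O(\sqrt{\mathbb E\theta_\Omega})$.

We conclude that $\mathbb E_0[Vw]\le g\,\mathbb P_0(V=1)+$ negligible. By symmetry, $\mathbb E_0[Vw]=\mathbb E_0[V\Xi]$, which proves the lemma. ■

The next lemma transfers this bound to a network that contains dependent tuples.

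**Lemma 2.** *Let $j\le(\log N)^C$ disjoint, uniformly placed tuples $v_1,\dots,v_j$ carry independent copies of $\nu$, with all other nodes independent.*

*(a) The number $F$ of these tuples that are tracked satisfies, for every $k$,*
$$\mathbb P(F\ge k)\le\mathbb P\big(\mathrm{Bin}(j,\min\{g,1\})\ge k\big)+\text{negligible}.$$

*(b) If $j=1$ and the strategy returns a set $\delta$ of at most $p$ nodes, then*
$$\mathbb P(v_1\text{ is not tracked and meets }\delta)\le\beta+O(\sqrt{p/N}).$$

*Proof:* For (b), the event $L_{v_1}>\Lambda$ contributes at most $\beta$. By a change of measure, the rest is at most

$$\frac1{(N)_r}\,\mathbb E_0\sum_{v\text{ meets }\delta}W_v\le\frac1N\sum_{a=1}^r\mathbb E_0\sum_{i\in\delta}R_{a,i},$$

where $R_{a,i}$ averages $W_v$ over tuples with node $i$ in position $a$. The Cauchy–Schwarz inequality and (5) give the claim.

For (a), order all tuples by closing time, breaking ties by a fixed rule. In this order, assign them consecutive intervals of lengths $W_v/(N)_r$, starting at zero. The tracked tuples fill $[0,\Xi]$, and all tuples together fill $[0,\bar W]$. Let $U_i$ be a uniform point in the interval of $v_i$, and let $\chi_i\triangleq\mathbb 1\{L_{v_i}\le\Lambda\}$.

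Write $\mathbb E_i$ for expectation when only $v_1,\dots,v_i$ carry $\nu$, and put $\omega\triangleq(N)_r/(N-rj)_r=1+O(j/N)$. For any function $A\ge0$ supported on $\{u_1<\dots<u_i\}$,

$$\mathbb E_i\big[A(U_1,\dots,U_i)\,\chi_1\cdots\chi_i\big]\le\omega\,\mathbb E_{i-1}\Big[\chi_1\cdots\chi_{i-1}\int_0^\infty A(U_1,\dots,U_{i-1},u)\,du\Big]. \tag{8}$$

To see this, note that the integrand on the left uses no data after the closing time of $v_i$, because it vanishes if one of $v_1,\dots,v_{i-1}$ closes later. Changing measure at that time replaces $\chi_i$ by $W_{v_i}$. Averaging over the position of $v_i$ then integrates $A$ over disjoint intervals.

Iterate (8) and use the symmetry among the $j$ tuples. This shows that the law of $(U_1,\dots,U_j)$, restricted to $\chi_1\cdots\chi_j=1$, has density at most $\omega^j$. The same change of measure gives

$$\mathbb P(\chi_j=1,\ U_j>1)\le\omega\,\mathbb E_{j-1}(\bar W-1)^+,$$
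$$\mathbb P(\chi_j=1,\ v_j\text{ tracked},\ U_j>g)\le\omega\,\mathbb E_{j-1}(\Xi-g)^+ .$$

Both right sides are negligible. Indeed, tuples meeting $v_1,\dots,v_{j-1}$ contribute $O(j\Lambda/N)$ to $\bar W$ and $\Xi$. Given the positions of $v_1,\dots,v_{j-1}$, their data can be counted as private randomness, so (5) and Lemma 1 apply to the remaining nodes.

Outside an event of negligible probability, therefore, all $\chi_i$ equal one, all $U_i$ lie in $[0,1]$, and every tracked $v_i$ has $U_i\le g$. The density bound now gives (a). ■

## Appendix B: The Structure of a Random Pool

We write $\tilde O$ for bounds up to a fixed power of $\log n$. Let

$$N_0\le N\le N_0(\log n)^2,\qquad y\triangleq N/n. \tag{9}$$

Then $p\le my^r=\tilde O(p)$. By (2), both $y$ and $p/N$ tend to zero faster than any negative power of $\log n$.

Let $\mathcal R$ be the set of sites that fall in a uniformly random pool of $N$ nodes. A component of $\mathcal G[\mathcal R]$ is a *cell* if it has exactly $r$ sites, and it is *large* if it has more.

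**Lemma 3.** *Each $e\in\mathcal E$ is a cell with probability at most $y^r$, and the expected number of cells is $\tilde O(p)$. The expected number of sites in large components is $o(p)$. The number $J$ of principal cells satisfies*
$$\mathbb E|J-My^r|\le\sqrt{My^r}+o(My^r).$$

*Proof:* For fixed $k$, there are $O(m\Delta^{k-1})$ connected $k$-sets, and each lies in $\mathcal R$ with probability $(N)_k/(n)_k\le y^k$. Every site of a large component belongs to a connected $(r+1)$-subset of $\mathcal R$, and $\tilde O(my^{r+1})=o(p)$. This proves the first two statements.

The number of principal sets contained in $\mathcal R$ has mean $(1+o(1))My^r$. Disjoint sets have nonpositive covariance, and distinct overlapping sets contribute $\tilde O(my^{r+1})$. Its variance is thus at most $(1+o(1))My^r$. On average, only $\tilde O(my^{r+1})$ of these sets fail to be cells. ■

In the *product model*, the components of $\mathcal G[\mathcal R]$ are made exactly independent. By (A2), this changes the law of the pool by at most $n^{-2}$ per slot in total variation. By (A1), components with fewer than $r$ sites then behave exactly like nodes outside $\mathcal M$.

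## Appendix C: Proof of Theorem 1

Let $\sigma$ be uniform, and let $N$ be an integer satisfying (9). Halt the strategy, with an arbitrary output, before any slot that would take it beyond $N$ measurements. The success probability of the halted strategy is at least $\mathbb P(\tau\le N,\ \delta\subseteq\mathcal M)$.

Unread nodes are exchangeable given the past. We may therefore rename the nodes in the order of first reading and assume that only nodes $1,\dots,N$ are read. These form a uniformly random pool. At a cost of $o(1)$ in probability, we pass to the product model and discard the event $|\mathcal R|>N\sqrt{m/n}$.

Fix $\epsilon\in(0,1/8)$, and set $\Lambda\triangleq N^{1-\epsilon}$ and

$$T_e\triangleq\begin{cases}\lfloor(1-2\epsilon)\log N/I_1\rfloor,& e\text{ principal},\\ \min\{\lfloor\log N/(4\kappa_e)\rfloor,\ \lceil(\Delta\log n)^r\rceil\},&\text{otherwise.}\end{cases}$$

When $\kappa_e=0$, the first entry of the minimum is infinite. By (A3) and $|\mathcal E|=O(m\Delta^{r-1})$,

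$$\sum_{e\in\mathcal E}T_e^{-a}=O\big(m(\log n)^{-a}\big),\qquad1\le a\le r. \tag{10}$$

Doob's inequality bounds the quantity $\beta$ for $(\nu_e,T_e)$ by $(\mathbb E_{\nu_e}\ell_e^s)^{T_e}\Lambda^{-s}$, for any $s\in(0,1]$. For non-principal $e$, the choice $s=1$ gives $\beta\le N^{-1/2}$. For principal $e$, we have $s^{-1}\log\mathbb E_\nu\ell^s\to I_1$ as $s\downarrow0$, so a small fixed $s$ gives $\beta\le N^{-s\epsilon/2}$.

Call a cell $e$ tracked if its nodes are read together in at least $T_e$ slots. To study one cell, or a group of polylogarithmically many principal cells, condition on $\mathcal R$ and on the positions of all other components with at least $r$ sites. The data of those components become private randomness. What remains is the setting of Lemma 2, with $(1-o(1))N$ nodes and $B=N$, and (3) holds uniformly.

Let $F$ be the total number of tracked cells. We claim that

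$$|\delta\cap\mathcal M|\le rF+F_0,\qquad\text{where }F_0\ge0,\quad\mathbb EF_0=o(p). \tag{11}$$

The nodes of $\delta\cap\mathcal M$ outside tracked cells are of three kinds.

- Nodes in large components number $o(p)$ on average, by Lemma 3.
- Nodes in untracked cells number $\tilde O(p)\big(N^{-c}+\sqrt{p/N}\big)=o(p)$ on average, by Lemma 2(b).
- All other sites have no effect on the data. Given the data, $\mathcal R$, and the positions of the cells and large components, they are uniformly placed on the remaining nodes inside and outside the pool, respectively. A node of $\delta$ hosts one with probability at most $\max\{|\mathcal R|/N,\ m/(n-N)\}=o(1)$.

This proves (11). Next, Lemma 2(a) with $j=1$, Lemma 3 and (4) show that, for any subfamily $\mathcal E'\subseteq\mathcal E$,

$$\mathbb E\,\#\{\text{tracked cells in }\mathcal E'\}\le2y^r\sum_{e\in\mathcal E'}T_e^{-\gamma(\nu_e)}+o(p). \tag{12}$$

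Take $N=\lfloor c_0N_0(\log n)^{\gamma/r}\rfloor$. By (10)–(12),

$$\mathbb E|\delta\cap\mathcal M|\le\big(O(c_0^r)+o(1)\big)p .$$

For small fixed $c_0$, Markov's inequality shows that the halted strategy succeeds with probability at most $1/(2C)$. Any strategy with $\mathsf{DE}\le\alpha\le1-1/C$ therefore has $\mathbb P(\tau>N)\ge1/(2C)$, and so $\mathsf{AD}\ge N/(2C)$. ■

## Appendix D: Proofs of Theorems 2 and 3

*Theorem 2.* By (A1), a tuple containing a node outside $\mathcal M$ has law $\mu^r$. By Markov's inequality, it passes step 4 with probability at most $\alpha/n^{r+1}$. An attempt thus accepts such a tuple with probability at most $\alpha/n$. The attempts are i.i.d., and their expected number is $1/q$. ■

*Theorem 3.* We first record two facts that hold for any $N$ satisfying (9) and any screening that lasts $O(\log n)$ slots. An attempt then lasts $O(\log n)$ slots. Passing to the product model changes its probabilities and its mean cost by $o(1)$.

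First, step 4 has mean cost $o(N)$. Cells and large components contain $\tilde O(p)$ nodes on average. A tuple containing any other node has law $\mu^r$, so on average at most $N^r/N^{r-1+\epsilon}=N^{1-\epsilon}$ such tuples are shortlisted. Finally, $T_2=O(\log n)$.

Second, let $s$ be the probability that all nodes of a principal cell survive screening. Given $\mathcal R$, the principal cells, listed in their prescribed order, are accepted independently. By the law of large numbers for $\log\ell$, each is accepted with probability $(1-o(1))s$.

By (1), there is a fixed filter $f$ with mean $z_0\in(0,1)$ and $\mathbb E\prod_af(Y^a)\ge z_0^{\gamma+\epsilon}$. Choose

$$k=\Big\lceil\frac{\log\log n}{\log(1/z_0)}\Big\rceil,\qquad z=z_0^k=\Theta(1/\log n).$$

Then $z^{\gamma+\epsilon}\le s\le z$. Set

$$N=\big\lceil n\,(4p/(Ms))^{1/r}\big\rceil=O\big(N_0(\log n)^{(\gamma+\epsilon)/r}\big).$$

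This choice satisfies (9). Screening has mean cost at most $Nd/(1-z_0)$, and step 3 has mean cost $NzT_1=O(N)$. An attempt therefore has mean cost $O(N)$.

By Lemma 3, with probability tending to one, the number of accepted principal cells is conditionally binomial with mean at least $3p$. Chebyshev's inequality gives $q\ge1/4-o(1)$. Wald's identity yields $\mathsf{AD}=O(N)$, and Theorem 2 yields $\mathsf{DE}\le\alpha$ for large $n$. Combining this with Theorem 1 and letting $\epsilon\downarrow0$ completes the proof. ■

## Appendix E: Proof of Theorem 4

We use three published facts about standard Gaussian vectors $Y^1,Y^2$ with coordinatewise correlation $c$.

- *Hypercontractivity* [18, Ch. 11]: $\mathbb Ef(Y^1)f(Y^2)\le\|f\|_{1+|c|}^2$ for $f\ge0$. The exponent in (1) is therefore at least $2/(1+|c|)$.
- *Borell's theorem* [19], [18, Ch. 11]: for $c>0$, among $[0,1]$-valued functions with a given mean, $\mathbb Ef(Y^1)f(Y^2)$ is maximized by the indicator of a half-space.
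- *The bivariate normal tail* [20]: for $c=\rho\in(0,1)$, this maximal value satisfies

$$\Gamma_\nu(z)\sim\frac{(1+\rho)^2}{\sqrt{1-\rho^2}}\;z^{\frac2{1+\rho}}\big(4\pi\log(1/z)\big)^{-\frac\rho{1+\rho}},\qquad z\downarrow0. \tag{13}$$

Thus $\gamma=2/(1+\rho)$, and non-principal pairs have exponent at least $2/(1+\rho')>\gamma$.

*The assumptions.* Join sites at distance at most $C'\log n$. Deleting the covariances between components of $\mathcal G[S]$ preserves the eigenvalue bound and changes the covariance matrix by $O(n^{1-C'/C})$ in Frobenius norm. The Gaussian divergence formula and Pinsker's inequality give (A2) for large $C'$. Also, $\kappa_{\{a,b\}}=-\log(1-\Sigma_{ab}^2)$, which gives (A3). Finally, $I_1=-\frac12\log(1-\rho^2)$, so $T_0=\log N_0/I_1$.

*The value of $G_\nu$.* By (13), $\Gamma_\nu$ is regularly varying at zero with index $\gamma\in(1,2)$. Put $z=u/T$ in the definition of $G_\nu(T)$. Values of $z$ bounded away from zero contribute $O(T^{-2})$, which is of lower order. For the other values, Potter's bounds confine the supremum to a compact range of $u>0$. On that range, the ratio is uniformly asymptotic to $\Gamma_\nu(1/T)\,u^\gamma/(1+u)^2$, which is maximized at $u=1/\rho$. Therefore

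$$G_\nu(T_0)\sim\Big(\frac\rho{1+\rho}\Big)^2\Gamma_\nu\Big(\frac1{\rho T_0}\Big)\sim\frac{n^2}{MB_0^2}. \tag{14}$$

Below, $b=\Theta(\sqrt p)$. All pools then satisfy (9), $N/N_0\to\infty$ and $\log N\sim\log N_0$.

*Converse.* Apply Appendix C with $N=\lfloor bB_0\rfloor$. By (10) and (12), the expected number of tracked non-principal cells is

$$O\big(my^2(\log n)^{-2/(1+\rho')}\big)+o(p)=o(p).$$

For principal cells, $T_e\sim(1-2\epsilon)T_0$. The definition of $G_\nu$ gives $G_\nu(T')\le(T/T')^2G_\nu(T)$ for $T'\le T$. Lemma 2(a) thus applies with the common upper bound $\bar g=(1+o(1))(1-2\epsilon)^{-2}G_\nu(T_0)$ in place of $g$. By Lemma 3 and (14), with probability tending to one,

$$J\bar g\le\lambda\triangleq(1-3\epsilon)^{-2}b^2 .$$

Suppose first that $p$ is fixed. Then $J$ is polylogarithmic on this event, and Lemma 2(a) applies to all principal cells together. By (11) and the Poisson limit of the binomial law,

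$$\mathbb P(\tau\le bB_0,\ \delta\subseteq\mathcal M)\le\mathbb P\big(\mathrm{Poisson}(\lambda)\ge\lceil p/2\rceil\big)+o(1).$$

Letting $\epsilon\downarrow0$ gives the upper bound on $\mathsf P^*$. Taking $b$ small gives $\mathsf{AD}^*=\Omega(B_0)$.

Suppose next that $p\to\infty$. Take $b^2=(1-8\epsilon)p/2$, so that $\lambda\le(1-2\epsilon)p/2$. Split the principal cells into $\lceil J/j\rceil$ groups of size at most $j=\lceil(\log n)^3\rceil$, and note that $j\bar g\to\infty$.

By Lemma 2(a), the number $F'$ of tracked cells in a group of size $j'$ satisfies $\mathbb E(F'-j'\bar g)^+\le\sqrt{j'\bar g}+$ negligible. Summing over the groups, the expected excess of the total over $J\bar g$ is at most

$$\sqrt{(J/j+1)J\bar g}+o(p)=o(p).$$

By (11), $|\delta\cap\mathcal M|<p$ with probability tending to one. Every feasible strategy thus has $\mathbb P(\tau>bB_0)\ge1-\alpha-o(1)$. Letting $\epsilon\downarrow0$ gives the lower bound in (i).

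*Achievability.* Run Algorithm 1 with $k=d=1$, with $f$ the indicator of the upper Gaussian tail of probability $z=1/(\rho T_0)$, and with

$$N=\Big\lfloor(1-3\epsilon)\frac{\rho}{1+\rho}\,bB_0\Big\rfloor .$$

In the product model, all pool nodes are independent except for $\tilde O(p)=o(Nz)$ of them on average. The number of survivors is therefore $(1+o(1))Nz$, both in mean and in probability. Since $T_1\sim(1+2\epsilon)T_0$, the cost of an attempt is

$$N\Big(1+\frac{1+2\epsilon}\rho+o(1)\Big)<bB_0$$

in both senses. By Appendix D, Lemma 3 and (14), the number of accepted principal cells is conditionally binomial with mean $(1+o(1))(1-3\epsilon)^2b^2$, in probability.

For fixed $p$, this number has a Poisson limit. Considering the first attempt and letting $\epsilon\downarrow0$ gives the lower bound on $\mathsf P^*$. Repeating attempts with $b=1$ gives $\mathsf{AD}^*=O(B_0)$.

For $p\to\infty$, take $b^2=(1+\epsilon)(1-3\epsilon)^{-2}p/2$, so that $q\to1$. With probability $\alpha(1-2/n)$, stop immediately with an arbitrary output. Otherwise run Algorithm 1. By Theorem 2, the total error is at most $\alpha$ for large $n$. The delay is at most $(1+o(1))(1-\alpha)bB_0$, and letting $\epsilon\downarrow0$ proves (i). ■

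## Appendix F: Proof of Theorem 5

*Lower bound.* Follow Appendix C. A non-adaptive schedule with $N$ measurements reads at most $N/T_e$ nodes $T_e$ or more times. These nodes are chosen independently of the position of a cell $e$, so the cell is tracked with probability at most $T_e^{-r}$. By (10), $\mathbb EF=O(my^r(\log n)^{-r})$. Taking $N=\lfloor c_0N_0\log n\rfloor$ with small $c_0$ and using (11) gives $\mathsf{AD}^*_{\rm na}=\Omega(N_0\log n)$.

*Upper bound.* Omit steps 2 and 3 of Algorithm 1, and shortlist every tuple of the pool. The resulting schedule is non-adaptive. Let $N$ be a large constant multiple of $N_0$. By Lemma 3, $J\ge4p$ with probability at least $1/2$. Each principal cell is accepted with probability $1-o(1)$, so $q$ is bounded away from zero. The delay is $O(NT_2)=O(N_0\log n)$, and the proof of Theorem 2 bounds the error.

*The strict inequality $\gamma<r$.* Since $\nu\ne\mu^r$, some rectangle satisfies $\nu(A_1\times\dots\times A_r)=\theta\prod_a\mu(A_a)>0$ with $\theta>1$. Put $z=\min_a\mu(A_a)\in(0,1)$ and $f_a=z\mathbb 1_{A_a}/\mu(A_a)$, and define

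$$f(x_1,\dots,x_d)=\max_a\prod_{t=1}^df_a(x_t).$$

Then $\mathbb Ef\le rz^d$, while $\mathbb E\prod_af(Y^a)\ge\theta^dz^{rd}$. For large $d$, we have $rz^d<1$ and $\theta^dz^{rd}>(rz^d)^r$. Hence $\gamma<r$, and the stated ratio follows from Theorem 3. ■
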